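# Beta Bounds for Arbitrary Queries: Dimension-Free Convex Domination in Beta Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Beta probabilistic database treats each tuple probability as an independent Beta variable, whose two parameters count positive and negative votes. The probability $F$ of a Boolean query is then a random variable too. Query processing returns its mean $\mu$, but does not say how far that mean can be trusted. We bound the whole distribution of $F$, for every Boolean query and every database size, using only $\mu$ and a lower bound $N$ on the number of votes per tuple. The bounds hold in the *convex order*, so they control all convex measures of risk at once. We prove that: (i) once pooled with two positive and two negative votes, $F$ is dominated by $\mathrm{Beta}(N\mu+2,\,N(1-\mu)+2)$, with equality for a single tuple with $N$ votes; (ii) for $0<\mu<1$, the deviation $F-\mu$ is therefore dominated by that of such a tuple, stretched by $1+2/(N\min\{\mu,1-\mu\})$; (iii) with no pooling or stretching, $F$ is dominated by a tuple with mean $\mu$ and $\min\{N,(N+1)/2\}$ votes, which is optimal for $N\le 1$. These results give asymptotically optimal limits on how far exact Bayesian updates, on arbitrary evidence, can move a query answer. Whether (iii) holds with all $N$ votes when $N>1$ remains open.

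## 1. INTRODUCTION

Meneghetti, Kennedy and Gatterbauer [16] introduced *Beta probabilistic databases* (B-PDBs) so that a database could record the confidence of its probabilities and revise them accordingly. Tuple $x_i$ is present with a latent probability $\theta_i\sim\mathrm{Beta}(a_i,b_i)$. The total $a_i+b_i$ can be read as the number of votes behind the estimate.

Users, however, act on query answers. For a Boolean query $\varphi$, the counterpart of $\theta_i$ is the random variable
$$F\stackrel{\text{def}}{=}\mathbb P[\varphi\mid\boldsymbol\theta].$$
This is a multilinear polynomial that may involve millions of parameters, and even its mean $\mu$ can be #P-hard to compute [9]. This paper asks: **if every tuple is backed by $N$ votes, how many votes is a query answer worth?**

**Example 1 (Running example)** *A crowd labels a supply network, casting at least 100 votes on each tuple. An analyst asks whether some insolvent supplier ships a critical part:*
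$$q\ :\!-\ \mathit{Insolvent}(X),\ \mathit{Ships}(X,Y),\ \mathit{Critical}(Y).$$
*The system reports $\mu=0.5$. Each tuple probability is known to within about $0.1$, but a query can amplify errors across many tuples. Is the answer really a toss-up, or would better data probably reveal it to be $0.01$ or $0.99$?*

The best one could hope for is that $F$ is no more dispersed than a single tuple with the same mean and $N$ votes. We write $\overline z=1-z$ and denote such a tuple's parameter by
$$B_{N,\mu}\sim\mathrm{Beta}(N\mu,N\overline\mu).$$
We compare dispersion in the convex order: $X\le_{cx}Y$ means that $\mathbb E\,\Phi(X)\le\mathbb E\,\Phi(Y)$ for *every* convex $\Phi$.

For general priors nothing of this kind is true. Suppose each $\theta_i$ is uniform on $\{\frac12-\eta,\frac12+\eta\}$. A tuple then never deviates from $\frac12$ by more than $\eta$, while the majority of many tuples can deviate by almost $\frac12$. We show that Beta priors rule out such amplification.

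Our contributions include:

1. **A sharp comparison with four extra votes.** Pool any query with two positive and two negative votes. The result is dominated by $\mathrm{Beta}(N\mu+2,N\overline\mu+2)$, which is exactly what a single tuple with $N$ votes gives (Theorem 1). Consequently, for $0<\mu<1$,
$$F-\mu\ \le_{cx}\ \Big(1+\frac{2}{N\min\{\mu,\overline\mu\}}\Big)\,(B_{N,\mu}-\mu).$$
No factor below $1$ is possible.
2. **Domination by a tuple.** For every $N$ and $\mu$, we have $F\le_{cx}B_{M,\mu}$ with $M=\min\{N,(N+1)/2\}$ (Theorem 2). When $N\le1$, which includes Jeffreys' prior, single tuples thus maximize every convex functional among all queries with the same mean.
3. **Limits on belief updating.** We bound the entire trajectory of a query's probability under exact Bayesian updates. For arbitrary evidence the bound is optimal up to the factor displayed above (Corollary 2).

None of the bounds depends on the number of tuples or on the form of the query. Negation, self-joins and recursion are all allowed. We assume throughout that the parameters are independent a priori.

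## 2. BACKGROUND

### 2.1 Beta and Dirichlet Databases

Our proofs also cover the Dirichlet version of the model [17], so we use it from the start. A database has $n$ *blocks*. Block $i$ has a finite set of alternatives $\mathcal X_i$ and a latent probability vector $\theta_i\sim\mathrm{Dir}(N_i\pi_i)$. Here $\pi_i$ is a probability vector with positive entries and $N_i>0$ is the number of votes. The vectors $\theta_i$ are independent. A B-PDB is the case $|\mathcal X_i|=2$, with $N_i=a_i+b_i$.

A *query* is any function $\varphi:\mathcal X_1\times\dots\times\mathcal X_n\to\{0,1\}$. We set
$$F=\sum_x\varphi(x)\prod_i\theta_i(x_i),\qquad \mu=\mathbb EF=\sum_x\varphi(x)\prod_i\pi_i(x_i).$$
We fix $N>0$ with $N\le N_i$ for all $i$, after discarding the blocks on which $\varphi$ does not depend. Constant queries are trivial, so we assume $0<\mu<1$.

We use the Gamma representation of the Dirichlet law. Let $\gamma_y$ be independent unit-scale Gamma variables with shapes $N\pi_y$, and let $G=\sum_y\gamma_y$. Then $\theta=\gamma/G$ has law $\mathrm{Dir}(N\pi)$ and is independent of $G$. Computing $\mathbb E\exp(-\sum_y(c_y-1)\gamma_y)$ in two ways gives the classical Markov–Krein identity [7]:
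$$\mathbb E\Big(\sum_y\theta_yc_y\Big)^{-N}=\prod_yc_y^{-N\pi_y}\qquad(c_y>0).\tag{1}$$

### 2.2 Convex Order

For a bounded variable $X$ let $C_X(k)=\mathbb E(X-k)_+$. It is standard that $X\le_{cx}Y$ if and only if $\mathbb EX=\mathbb EY$ and $C_X\le C_Y$. The next well-known fact says that more votes give less dispersion.

**Lemma 1** *Let $N\le N'$, $\theta\sim\mathrm{Dir}(N\pi)$ and $\theta'\sim\mathrm{Dir}(N'\pi)$. Then $c\cdot\theta'\le_{cx}c\cdot\theta$ for every real vector $c$.*

Proof. Obtain $\gamma'$ from $\gamma$ by adding independent Gamma variables with shapes $(N'-N)\pi_y$. Then $\mathbb E[\gamma\mid\gamma']=(N/N')\gamma'$. By Jensen's inequality,
$$N\,C_{c\cdot\theta}(k)=\mathbb E\Big(\sum_y(c_y-k)\gamma_y\Big)_+\ge\frac N{N'}\,\mathbb E\Big(\sum_y(c_y-k)\gamma'_y\Big)_+=N\,C_{c\cdot\theta'}(k).\qquad\square$$

Since $F$ is linear in each $\theta_i$, lowering the $N_i$ one at a time can only increase $F$ in the convex order. **In all proofs we therefore assume $N_i=N$.**

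Read-once lineage, which covers hierarchical self-join-free conjunctive queries, is easy to handle.

**Proposition 1** *In a B-PDB, if $\varphi$ is a read-once formula then $F\le_{cx}B_{N,\mu}$.*

Proof. The claim holds for a tuple and is preserved by negation. Consider a conjunction of independent subformulas with means $m$ and $m'$. By induction and Lemma 1, its probability is dominated by the independent product $B_{N,m}B_{Nm,m'}$. By the Gamma representation, this product has the law of $B_{N,mm'}$. □

For general queries one might try to dominate the product of the priors by a single Dirichlet law on possible worlds, with the same mean and $N$ votes. This is impossible. Take two tuples with uniform priors, so that $N=2$. The variable $(\theta_1+\theta_2)/2$ and its counterpart under the Dirichlet law on the four worlds both have variance $1/24$. Domination would force them to have the same law. Yet their distribution functions vanish at $0$ to orders $2$ and $3/2$ respectively. Our proofs instead use the fact that $\varphi$ is Boolean.

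## 3. DOMINATION WITH FOUR EXTRA VOTES

**Definition 1 (Pooling)** *Let $G,G_1,G_0$ be Gamma variables with shapes $N,c_1,c_0$, independent of each other and of $F$. The result of pooling $F$ with $c_1$ positive and $c_0$ negative votes is*
$$F^{+}\stackrel{\text{def}}{=}\frac{GF+G_1}{G+G_1+G_0}.$$

If $F\sim\mathrm{Beta}(a,b)$ with $a+b=N$, then $F^+\sim\mathrm{Beta}(a+c_1,b+c_0)$. On a tuple, pooling is thus the usual addition of votes.

**Theorem 1** *Let every block have at least $N$ votes and let $c_1,c_0\ge2$. For every query,*
$$F^+\ \le_{cx}\ \mathrm{Beta}(N\mu+c_1,\ N\overline\mu+c_0).$$
*The two laws coincide when the query is a single tuple with $N$ votes.*

The proof interpolates between $F$ and $B_{N,\mu}$ one block at a time. Each step is an instance of Hölder's inequality for a two-variable transform. A numerical inequality between transforms would not imply the convex order. We show that the *gap* in Hölder's inequality, suitably normalized, is itself the transform of a nonnegative measure.

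### 3.1 A Certificate for the Convex Order

A finite function $K(u,v)$ on $(0,\infty)^2$ is *completely monotone* (CM) if it is the Laplace transform of a nonnegative measure on $[0,\infty)^2$. CM functions are closed under nonnegative combinations, products, mixtures and pointwise limits, whenever the result is finite (see [20]). For $y\in[0,1]$ and $r\ge0$, the Gamma integral shows that $(yu+\overline yv)^{-r}$ is CM. Hence so is
$$\frac{\ln u-\ln v}{u-v}=\int_0^1\frac{dy}{yu+\overline yv}.\tag{2}$$

For $X\in[0,1]$ and $r>0$ define
$$S_r[X](u,v)\stackrel{\text{def}}{=}\mathbb E\,(uX+v\overline X)^{-r}.$$

**Lemma 2** *Let $X,Y\in[0,1]$ have equal means. If $S_r[Y]-S_r[X]=(u-v)^2K$ for a CM function $K$, then $X\le_{cx}Y$.*

Proof. Let $D=C_Y-C_X$. Apply the identity $h(x)=h(0)+h'(0)x+\int_0^1h''(k)(x-k)_+\,dk$ to $h(x)=(ux+v\overline x)^{-r}$. This gives
$$K(u,v)=r(r+1)\int_0^1D(k)\,(uk+v\overline k)^{-r-2}\,dk,$$
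first for $u\ne v$ and then everywhere by continuity. Up to a positive constant, the right side is the Laplace transform of the image of the signed measure $D(k)\,s^{r+1}\,ds\,dk$ under the injective map $(s,k)\mapsto(sk,s\overline k)$, $s>0$. By uniqueness of Laplace transforms this measure is nonnegative. Since $D$ is continuous, $D\ge0$. □

### 3.2 The Gap in Hölder's Inequality

Fix a probability vector $t$ on a finite set $\mathcal X$. For $m\in[0,1]^{\mathcal X}$ let
$$\Psi[m](u,v)\stackrel{\text{def}}{=}\sum_xt_x\,u^{m_x}v^{1-m_x}.$$
Note that $\Psi[m]$ always lies between $u$ and $v$.

We need the following form of Nevanlinna's theorem [19, Theorem 6.2]. Let $g$ be analytic on $\mathbb C\setminus(-\infty,0]$, nonnegative on $(0,\infty)$ with a finite limit at $0$, and such that $\operatorname{Im}g\ge0$ on the upper half-plane. Then
$$g(z)=\kappa+\kappa'z+\int_{(0,\infty)}\frac z{z+s}\,\sigma(ds)\tag{3}$$
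for some $\kappa,\kappa'\ge0$ and a nonnegative measure $\sigma$.

**Lemma 3** *$\Psi[m]^{-r}$ is CM for every $r\ge0$.*

Proof. Let $\psi(z)=\sum_xt_xz^{m_x}$ and $g(z)=z\psi'(z)/\psi(z)$. Write $z=\rho e^{i\vartheta}$ with $|\vartheta|<\pi$. All terms of $\psi(z)$ lie in a sector of angle $|\vartheta|$, so $\psi(z)\ne0$. For $0<\vartheta<\pi$, symmetrizing in $x$ and $x'$ gives
$$|\psi(z)|^2\operatorname{Im}g(z)=\tfrac12\sum_{x,x'}t_xt_{x'}\,\rho^{m_x+m_{x'}}\,(m_x-m_{x'})\sin\big((m_x-m_{x'})\vartheta\big).$$
This is nonnegative because $|m_x-m_{x'}|\le1$. So (3) applies.

On $(0,\infty)$ we have $0\le g\le1$. This forces $\kappa'=0$ and $\kappa+|\sigma|\le1$, where $|\sigma|$ is the total mass. Integrate $g(z)/z$ from $1$, and use $\psi(1)=1$ and $\Psi[m]=v\,\psi(u/v)$:
$$\ln\Psi[m]=\kappa\ln u+(1-\kappa-|\sigma|)\ln v+\int\ln\frac{u+sv}{1+s}\,\sigma(ds).$$
Hence $\Psi[m]^{-r}$ is a pointwise limit of finite products of nonpositive powers of forms $yu+\overline yv$. Each such product is CM. □

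The next lemma is the central step.

**Lemma 4** *Let $\pi$ be a probability vector, let $m^y\in[0,1]^{\mathcal X}$ for each index $y$ of $\pi$, and let $m^*=\sum_y\pi_ym^y$. Then*
$$\Psi[m^*]^{-N}-\prod_y\Psi[m^y]^{-N\pi_y}=u^2v^2(u-v)^2\,K(u,v)$$
*for a CM function $K$. For fixed $(u,v)$, the value of $K$ is continuous in $t$.*

Proof. Put $L(m)=\ln\Psi[m]$ and $\Delta=\sum_y\pi_yL(m^y)-L(m^*)$. The left side equals $e^{-NL(m^*)}(1-e^{-N\Delta})$, which is
$$N\Delta\int_0^1\Psi[m^*]^{-N\overline s}\prod_y\Psi[m^y]^{-Ns\pi_y}\,ds.$$
The integral is CM by Lemma 3. It remains to show that $\Delta/(u^2v^2(u-v)^2)$ is CM.

Let $\xi=\ln u-\ln v$, so that $L(m)=\ln v+\ln\sum_xt_xe^{\xi m_x}$. The second derivative of $L$ in a direction $d$ is
$$\partial_d^2L(m)=\frac{\xi^2}{2\,\Psi[m]^2}\sum_{x,x'}t_xt_{x'}(d_x-d_{x'})^2\,u^{m_x+m_{x'}}\,v^{2-m_x-m_{x'}}.$$
Therefore
$$\frac{\partial_d^2L(m)}{u^2v^2(u-v)^2}=\frac12\Big(\frac{\xi}{u-v}\Big)^2\Psi[m]^{-2}\sum_{x,x'}t_xt_{x'}(d_x-d_{x'})^2\,u^{-(2-m_x-m_{x'})}\,v^{-(m_x+m_{x'})}.\tag{4}$$
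All exponents of $u$ and $v$ in the sum are nonpositive. This is where the four extra votes are spent. By (2) and Lemma 3, the function (4) is CM.

Finally let $d^y=m^y-m^*$. Since $\sum_y\pi_yd^y=0$, the first-order terms in Taylor's formula cancel, and
$$\Delta=\sum_y\pi_y\int_0^1\overline s\;\partial_{d^y}^2L(m^*+sd^y)\,ds.$$
Every point $m^*+sd^y$ lies in $[0,1]^{\mathcal X}$. So $\Delta/(u^2v^2(u-v)^2)$ is a mixture of functions of the form (4). Continuity in $t$ is clear from these formulas. □

### 3.3 General Queries

Proof of Theorem 1. For a partial world $x=(x_1,\dots,x_i)$, let $m_i(x)$ be the probability of $\varphi$ when the remaining blocks are drawn independently from $\pi_{i+1},\dots,\pi_n$. Define
$$\Psi_i\stackrel{\text{def}}{=}\sum_{x_1,\dots,x_i}\ \prod_{j\le i}\theta_j(x_j)\ \cdot\ u^{m_i(x)}v^{1-m_i(x)}.$$
At one end $\Psi_0=u^\mu v^{\overline\mu}$. At the other end $m_n=\varphi$ is Boolean, so $\Psi_n=uF+v\overline F$.

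Condition on $\theta_1,\dots,\theta_{i-1}$. For $x=(x_1,\dots,x_{i-1})$ and $y\in\mathcal X_i$, put
$$t_x=\prod_{j<i}\theta_j(x_j),\qquad m^y_x=m_i(x,y).$$
With $\pi=\pi_i$ we have $m^*=m_{i-1}$. Thus $\Psi_{i-1}=\Psi[m^*]$ and $\Psi_i=\sum_y\theta_i(y)\Psi[m^y]$. By (1),
$$\mathbb E\big[\Psi_i^{-N}\mid\theta_1,\dots,\theta_{i-1}\big]=\prod_y\Psi[m^y]^{-N\pi_i(y)}.$$
Apply Lemma 4, average over $\theta_1,\dots,\theta_{i-1}$, and sum over $i$. The sum telescopes, giving a CM function $K$ with
$$u^{-N\mu}v^{-N\overline\mu}-S_N[F]=u^2v^2(u-v)^2K.\tag{5}$$

Let $r=N+c_1+c_0$. The sum $G+G_1+G_0$ has shape $r$ and is independent of $F^+$. Hence
$$S_r[F^+]=\mathbb E\,e^{-(u-1)(GF+G_1)-(v-1)(G\overline F+G_0)}=S_N[F]\,u^{-c_1}v^{-c_0}.$$
Let $Y\sim\mathrm{Beta}(N\mu+c_1,N\overline\mu+c_0)$. By (1), $S_r[Y]=u^{-N\mu-c_1}v^{-N\overline\mu-c_0}$. So (5) yields
$$S_r[Y]-S_r[F^+]=(u-v)^2\,u^{2-c_1}v^{2-c_0}K.$$
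The function $u^{2-c_1}v^{2-c_0}K$ is CM, and both variables have mean $(N\mu+c_1)/r$. Lemma 2 completes the proof. □

The extra votes can be traded for a stretch.

**Corollary 1** *Let $\lambda=1+2/(N\min\{\mu,\overline\mu\})$. Then $F-\mu\le_{cx}\lambda\,(B_{N,\mu}-\mu)$.*

Proof. Take $c=2/\min\{\mu,\overline\mu\}$, $c_1=c\mu$ and $c_0=c\overline\mu$. Then $\mathbb E[F^+\mid F]-\mu=(F-\mu)/\lambda$. By Jensen's inequality, Theorem 1 and Lemma 1,
$$(F-\mu)/\lambda\ \le_{cx}\ F^+-\mu\ \le_{cx}\ B_{N+c,\mu}-\mu\ \le_{cx}\ B_{N,\mu}-\mu.\qquad\square$$

**Example 1 (continued)** *Here $\lambda=1.04$. However large the network is, for every $p\ge1$ the $L^p$ norm of $F-0.5$ exceeds that of a tuple with 50 votes on each side by at most 4%.*

## 4. DOMINATION WITHOUT EXTRA VOTES

Corollary 1 is weak when $N\mu$ or $N\overline\mu$ is small, as happens with diffuse priors or rare answers. A different argument covers these cases.

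**Theorem 2** *Let every block have at least $N$ votes, and let $M=\min\{N,(N+1)/2\}$. For every query, $F\le_{cx}B_{M,\mu}$.*

No value $M>N$ is possible, as a single tuple shows. In this section we put $\omega=(1-1/M)_+$, so that $N/M=1+\omega$.

The proof conditions on one block and bounds the resulting subqueries by induction. The subqueries are correlated, so we replace them by Beta variables that move in lockstep. This requires a comparison of Beta quantiles.

### 4.1 Comparing Two Quantile Functions

For $m\in(0,1)$, let $p$ be the density of $B_{M,m}$ and let $Q(s)$, $0<s<1$, be its quantile function. Define $\Lambda(s)=\int_0^s(m-Q)$. The identity
$$(x\overline x\,p(x))'=M(m-x)\,p(x)\tag{6}$$
gives
$$M\Lambda=Q\overline Q\,p(Q),\qquad Q'=\frac{Q\overline Q}{M\Lambda},\qquad\Lambda(0)=\Lambda(1)=0.\tag{7}$$
A subscript $j$ on $p$, $Q$ or $\Lambda$ refers to the mean $m_j$.

**Lemma 5** *Let $0<m_0<m_1<1$ and $\delta=m_1-m_0$. For every $s\in(0,1)$,*
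$$\beta(s)\stackrel{\text{def}}{=}\frac{Q_0\,p_0(Q_0)}{Q_1\,p_1(Q_1)}\ \le\ 1-\frac{\delta}{\max\{m_1,\omega\}}.$$

Proof. Define
$$A_j=Q_j\,p_j(Q_j)/M,\qquad o_j=Q_j/\overline{Q_j},\qquad w_j=1+o_j,\qquad e_j=\overline{m_j}-1/M.$$
Differentiating in $s$ gives
$$A_j'=m_j-e_jo_j,\qquad A_j''=-\frac{e_jo_jw_j}{MA_j}.$$

As $s\to0$ we have $A_j\to0$ and $A_j'\to m_j$. Hence $\beta=A_0/A_1$ tends to $m_0/m_1=1-\delta/m_1$. As $s\to1$, $A_j$ is asymptotic to a positive multiple of $(1-s)^{1-1/(M\overline{m_j})}$, so $\beta\to0$.

If $\beta\le m_0/m_1$ everywhere, we are done. Otherwise $\beta$ attains its maximum $b>m_0/m_1$ at an interior point. There $A_0-bA_1$ attains its maximum value $0$. The first- and second-order conditions read
$$m_0-e_0o_0=b\,(m_1-e_1o_1),\qquad e_0o_0w_0\ge b^2e_1o_1w_1.\tag{8}$$
Since $bm_1>m_0$, the first condition implies
$$e_0o_0<b\,e_1o_1.\tag{9}$$
Multiplying (9) by $w_0$ and using the second condition gives $e_1(w_0-bw_1)>0$.

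Now $m_j-e_jo_j=(1-1/M)-e_jw_j$ and $e_0=e_1+\delta$. The first condition in (8) therefore becomes
$$(1-b)(1-1/M)=\delta w_0+e_1(w_0-bw_1)>\delta.\tag{10}$$
There are three cases.

- If $M>1$, then (10) gives $b<1-\delta/\omega$, which implies the claim.
- If $M=1$, then (10) is impossible.
- If $M<1$, then (10) forces $b>1$. In this case $e_1<e_0<0$. Also $o_0\le o_1$, because $p_1/p_0$ is increasing. Thus $e_0o_0>e_1o_1>be_1o_1$, contradicting (9). □

**Lemma 6** *For all $m_0,m_1\in(0,1)$ and every $s\in(0,1)$,*
$$\frac MN(m_1-m_0)(Q_1-Q_0)+\frac{\Lambda_1}{\Lambda_0}Q_0\overline{Q_0}+\frac{\Lambda_0}{\Lambda_1}Q_1\overline{Q_1}\ \le\ Q_1\overline{Q_0}+Q_0\overline{Q_1}.$$

Proof. The statement is symmetric, and it is an equality when $m_0=m_1$. So assume $\delta=m_1-m_0>0$. Lemma 5, applied to the reflected variables $1-B_{M,m_j}$, gives
$$\alpha\stackrel{\text{def}}{=}\frac{\overline{Q_1}\,p_1(Q_1)}{\overline{Q_0}\,p_0(Q_0)}\le1-\frac{\delta}{\max\{\overline{m_0},\omega\}}.$$
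Note that $\alpha\beta=Q_0\overline{Q_1}/(Q_1\overline{Q_0})$. After division by $Q_1\overline{Q_0}$ and use of (7), the claim becomes
$$\frac MN\,\delta\,(1-\alpha\beta)\le(1-\alpha)(1-\beta).$$
Our bounds on $\alpha$ and $\beta$ give
$$\frac{\delta(1-\alpha\beta)}{(1-\alpha)(1-\beta)}=\frac\delta{1-\alpha}+\frac\delta{1-\beta}-\delta\ \le\ \max\{\overline{m_0},\omega\}+\max\{m_1,\omega\}-\delta.$$
If neither maximum equals $\omega$, the right side is $\overline{m_0}+m_1-\delta=1$. Otherwise it is at most $1+\omega$. In both cases it is at most $N/M$. □

### 4.2 Adding One Block

**Lemma 7** *Let $\theta\sim\mathrm{Dir}(N\pi)$ and let $U$ be an independent uniform variable on $(0,1)$. Given $m_y\in(0,1)$, put $m=\sum_y\pi_ym_y$ and $W=\sum_y\theta_yQ_y(U)$. Then $W\le_{cx}B_{M,m}$.*

Proof. Let $h\in C^1[0,1]$ be nondecreasing. Write
$$W-m=\sum_{y<z}(m_y-m_z)(\theta_y\pi_z-\theta_z\pi_y)+\sum_y\theta_y\,(Q_y(U)-m_y).$$
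We integrate each term by parts against $h(W)$.

For a term of the first sum, condition on $U$ and on all coordinates of $\theta$ other than $y$ and $z$. The ratio $\theta_y/(\theta_y+\theta_z)$ then has law $\mathrm{Beta}(N\pi_y,N\pi_z)$. The analogue of (6) for this law gives
$$\mathbb E\big[(\theta_y\pi_z-\theta_z\pi_y)\,h(W)\big]=\tfrac1N\,\mathbb E\big[\theta_y\theta_z\,(Q_y-Q_z)\,h'(W)\big].$$
For a term of the second sum, integrate in $U$ and use (7):
$$\mathbb E\big[\theta_y(Q_y-m_y)\,h(W)\big]=\tfrac1M\,\mathbb E\Big[\theta_y\sum_z\theta_z\frac{\Lambda_y}{\Lambda_z}Q_z\overline{Q_z}\;h'(W)\Big].$$
Add these identities and apply Lemma 6 to each pair $y<z$. Since $\sum_{y,z}\theta_y\theta_zQ_y\overline{Q_z}=W\overline W$, we obtain
$$M\,\mathbb E[(W-m)\,h(W)]\le\mathbb E[W\overline W\,h'(W)].\tag{11}$$

Given $\theta$, the variable $W$ is a smooth function of $U$ with positive derivative. So $W$ has a density, equal to $C_W''$ almost everywhere. Also $\mathbb EW=m$, so
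$$\mathbb E[(W-m)h(W)]=\int_0^1h'(k)\,\mathbb E[(W-m)\mathbf 1_{W>k}]\,dk,$$
and the inner expectation equals $C_W(k)-(k-m)C_W'(k)$. As $h'$ is an arbitrary nonnegative continuous function, (11) implies
$$M\big(C_W-(k-m)C_W'\big)\le k\overline k\,C_W''\quad\text{almost everywhere.}$$
By (6), $B_{M,m}$ satisfies the same relation with equality. Hence $D=C_W-C_{B_{M,m}}$ satisfies the inequality as well. Moreover $D(0)=D(1)=0$, and $D'$ is absolutely continuous.

Suppose $D$ had a positive maximum. Near that point $D-(k-m)D'>0$, so $D''>0$ almost everywhere there. Then $D$ would be strictly convex around an interior maximum, which is impossible. Thus $D\le0$. □

Proof of Theorem 2. We prove the claim for functions $\varphi$ with values in $(0,1)$, with $F$ and $\mu$ defined by the same formulas. The Boolean case follows by applying it to $\eta+(1-2\eta)\varphi$ and letting $\eta\to0$.

We use induction on $n$. For $n=0$, $F$ is constant and Jensen's inequality applies. Otherwise write $F=\sum_y\theta_1(y)F_y$, where $F_y$ corresponds to fixing $x_1=y$ and has mean $m_y$. The family $(F_y)$ is independent of $\theta_1$, and $F_y\le_{cx}B_{M,m_y}$ by induction.

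Fix $\theta_1=t$ and $k\in(0,1)$. Choose $s$ with $\sum_yt_yQ_y(s)=k$. Then
$$\mathbb E\Big(\sum_yt_yF_y-k\Big)_+\le\sum_yt_y\,\mathbb E\big(F_y-Q_y(s)\big)_+\le\sum_yt_y\,\mathbb E\big(Q_y(U)-Q_y(s)\big)_+.$$
All differences $Q_y(U)-Q_y(s)$ have the same sign, so the last expression equals $\mathbb E(\sum_yt_yQ_y(U)-k)_+$. Averaging over $\theta_1$ gives $F\le_{cx}W$. Lemma 7 completes the induction. □

## 5. BELIEF UPDATING

We now bound the effect of future evidence. Let $\mathcal E_1\subseteq\mathcal E_2\subseteq\dots$ be any increasing sequence of $\sigma$-fields. For instance, they may record the answers to adaptively chosen queries on fresh worlds, all drawn with the same latent $\boldsymbol\theta$. The exact Bayesian estimate of $F$ at time $j$ is $\mu_j=\mathbb E[F\mid\mathcal E_j]$. The posterior need not be a product, and we do not project it onto one.

For a variable $V$ with a density and $0<\varepsilon<1$, choose $k$ with $\mathbb P[V\ge k]=\varepsilon$ and put $T_\varepsilon(V)=\mathbb E[V\mid V\ge k]$. For a Beta variable with density $p$, the analogue of (6) gives
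$$T_\varepsilon(B_{N,\mu})=\mu+\frac{k\overline k\,p(k)}{N\varepsilon}.$$

**Corollary 2** *With $\lambda$ and $M$ as in Corollary 1 and Theorem 2, let*
$$\tau=\min\big\{\,\mu+\lambda\,(T_\varepsilon(B_{N,\mu})-\mu),\ \ T_\varepsilon(B_{M,\mu})\,\big\}.$$
*For every query and every evidence sequence, $\mathbb P[\exists j:\mu_j\ge\tau]\le\varepsilon$. In particular, $\mathbb P[F\ge\tau]\le\varepsilon$. No threshold below $T_\varepsilon(B_{N,\mu})$ is valid for all databases, queries and evidence sequences with the given $N$ and $\mu$.*

Proof. Let $V$ be either $\mu+\lambda(B_{N,\mu}-\mu)$ or $B_{M,\mu}$, so that $F\le_{cx}V$. Let $k$ be as above, let $T=T_\varepsilon(V)$, and let $E$ be the event that some $\mu_j\ge T$. Splitting $E$ according to the first such $j$ gives $\mathbb E[F\mathbf 1_E]\ge T\,\mathbb P[E]$. Hence
$$(T-k)\,\mathbb P[E]\le\mathbb E[(F-k)\mathbf 1_E]\le C_F(k)\le C_V(k)=(T-k)\,\varepsilon.$$
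Since $T>k$, we get $\mathbb P[E]\le\varepsilon$. The bound on $F$ is the case in which the evidence reveals $\boldsymbol\theta$.

For the last claim, take a single tuple with law $B_{N,\mu}$. Let the evidence reveal whether its parameter lies in the top $\varepsilon'$ fraction of that law. Then $\mu_1=T_{\varepsilon'}(B_{N,\mu})$ with probability $\varepsilon'$. Let $\varepsilon'$ decrease to $\varepsilon$. □

Applying the corollary to $\neg\varphi$ gives the corresponding lower limit. Both limits can be computed from $\mu$ and $N$, with no further inference.

**Example 1 (continued)** *Take $\varepsilon=0.025$ on each side. With probability at least 95%, the analyst's estimate stays between $0.379$ and $0.621$ forever, whatever data she collects. A single tuple already requires each one-sided margin to be about $0.115$. Kolmogorov's inequality with the sharp variance bound gives about $0.22$.*

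The same reasoning bounds the value of collecting data. Suppose a user's payoff depends on her action and on whether $\varphi$ holds in a fresh world. Her best expected payoff $\Phi$ is a maximum of affine functions of the probability of $\varphi$, so it is convex. Since $\mu_j\le_{cx}F\le_{cx}B_{M,\mu}$, no evidence about the parameters is worth more than $\mathbb E\,\Phi(B_{M,\mu})-\Phi(\mu)$ to her. This is the value of learning one tuple with $M$ votes perfectly.

## 6. RELATED WORK

Meneghetti et al. [16, 17] measure confidence tuple by tuple. The distribution of a query's probability under Dirichlet priors has been studied for Bayesian networks. Van Allen et al. [21] prove asymptotic normality and fit Beta approximations, and Hooper [14] develops exact distribution theory for special cases. Cerutti et al. [6] propagate Beta approximations through probabilistic logic programs. Non-asymptotic concentration is known for a single Beta or Dirichlet variable and for sums of independent Dirichlet means (see Perrault et al. [18] and the references there). For arbitrary queries, $\operatorname{Var}F\le\mu\overline\mu/(N+1)$ follows from the standard orthogonal decomposition. To our knowledge, no dimension-free Beta bound in the convex order was known for them.

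There is a classical analogue for empirical frequencies. If each parameter is estimated from $N$ samples, the plug-in estimate of a query's probability is an average of binomial proportions, and Hoeffding's averaging argument [13] applies. Section 2.2 shows that the corresponding world-level comparison fails for Dirichlet priors.

In the analysis of Boolean functions, $\mathbb E\,\Phi(F)$ is a noise-stability functional and single tuples are called dictators. In Gaussian space, half-spaces maximize all such convex functionals at a given mean, by Borell's theorem [5]. Under bit-flip noise, dictators do not maximize all of them. Their optimality for particular functionals, such as the one in the Courtade–Kumar conjecture [8], has been established only recently [15, 22]. Theorems 1 and 2 concern the Beta–Bernoulli channel, and they treat every convex functional and every mean together.

Several of our tools are borrowed. Exchanging norms one coordinate at a time is the usual way to tensorize reverse hypercontractivity [4]. Lemma 3 belongs to the theory of generalized Gamma convolutions [3, 19]. The lockstep bound in Section 4 is the comonotonic bound of actuarial theory [10], and the integrations by parts are Stein identities for the Beta law [11, 12]. Arab et al. [1] prove qualitative orderings of Beta quantiles related to Lemma 5. The maximal inequality in Corollary 2 goes back to Blackwell and Dubins [2]. The new ingredients are the interpolation $\Psi_i$, the complete monotonicity of the Hölder gap (Lemma 4), and the quantile inequality (Lemma 6).

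## 7. CONCLUSIONS AND FUTURE WORK

In a database with independent Beta or Dirichlet parameters, confidence in the tuples carries over to every Boolean query, with no dependence on the size of the data. The comparison with a single tuple is exact after pooling with four votes. Without pooling, it costs fewer than half of the votes.

We conjecture that $F\le_{cx}B_{N,\mu}$ always holds. We have proved this only when $N\le1$ and for read-once lineage. For general queries with $N>1$ it remains open. A second question is whether similar bounds hold for conditional queries, whose probabilities are ratios of multilinear polynomials.
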